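\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\cone}{\mathbb{C}}
\newcommand{\gae}{\mathsf{g}}
\newcommand{\Gae}{\mathsf{G}}
\newcommand{\qu}{\mathsf{q}}
\newcommand{\hq}{\hat{\mathsf{q}}}
\newcommand{\hg}{\hat{\mathsf{g}}}
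\newcommand{\hG}{\hat{\mathsf{G}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Distribution-free estimation of set-valued gauges\\ of random sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A gauge function, applied to the support function of a random closed
  convex set in $\R^d$, yields a convex set called the set-valued gauge.
  We ask how many independent copies of the random set are needed to
  decide whether a given point belongs to this set, if nothing is known
  about the distribution and an error $\eps$ in the quantile levels is
  tolerated. We consider gauges which average quantiles over levels
  bounded away from zero and one. For random vectors, order $d\eps^{-2}$
  observations always suffice. For random sets, the answer depends on the
  geometry of the set of levels. If $d\geq3$ and $S\subset(0,1)$ is a
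  compact set with at least two points, then, for small $\eps$, the worst
  case over gauges with levels in $S$ is of the exact order
  $(d+N)\eps^{-2}\log(1/\eps)$, where $N$ is the number of intervals of
  length $\eps$ needed to cover $S$. If $S$ is an interval and $d$ is
  fixed, this is $\eps^{-3}\log(1/\eps)$. Already in the plane, a fixed
  gauge whose weights form an Ahlfors regular measure of dimension
  $\theta\in(0,1)$ requires $\eps^{-2-\theta}$ observations, up to a
  logarithmic factor, whereas for trimmed means the exponent drops back to
  two. The upper bounds are attained by the empirical gauge. The lower
  bounds hold for all estimators, even if the random sets are compact.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A quantile can be estimated without any knowledge of the underlying
distribution, provided that the error is measured in the level and not in
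the value. With order $\eps^{-2}$ observations, the sample quantile at level
$t$ is likely to lie between the true quantiles at levels $t-\eps$ and
$t+\eps$. This holds for all $t$ at once, so averaging several quantiles
costs no more than estimating one of them.

The same is true for random vectors. Since half-spaces form a
Vapnik--Chervonenkis class, order $d\eps^{-2}$ observations control all
quantiles of all projections of a random vector in $\R^d$. This gives
distribution-free guarantees for the half-space depth of \citet{tuk75}, see
\citet{don:gas92}, and for the cone quantiles of \citet{ham:kos18}. Under
assumptions on the distribution, there are also metric error bounds, see
\citet{bru19} for half-space depth regions and \citet{mol:tur21} for the sets
generated by average quantiles.

\citet{fis:mol25} generalised these constructions by replacing the random
vector with a random closed convex set $\bX$, and the quantile with a
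\emph{gauge function} $\gae$, that is, a law-determined, constant preserving,
positively homogeneous, monotone and translation equivariant functional. In
the unconditional setting, to which we keep throughout, their
\emph{set-valued gauge} is
\begin{equation}
  \label{eq:gauge}
  \Gae(\bX)=\big\{x\in\R^d:\langle x,w\rangle\leq\gae(h(\bX,w))
  \text{ for all } w\in\R^d\big\},
\end{equation}
where $h(\bX,w)=\sup\{\langle x,w\rangle:x\in\bX\}$ is the support function.

In this paper we ask whether the choice of the gauge is still free of
statistical cost in this generality. The argument for random vectors is no
longer available, because half-planes shatter arbitrarily large families of
convex sets, see \citet{gre19}. We consider the gauges
\begin{displaymath}
  \gae(Y)=\int \qu_t(Y)\,\mu(dt),
\end{displaymath}
where $\qu_t$ is the quantile at level $t$ and $\mu$ is a probability measure
with compact support in $(0,1)$. They include quantiles, their finite averages
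and trimmed means, and they are the robust distortion risk measures of
\citet{cont10}. Shifting all levels by $\mp\eps$ yields two sets
$\Gae_{-\eps}(\bX)\subseteq\Gae_\eps(\bX)$. Denote by $n_\mu(d,\eps)$ the
smallest sample size at which some estimator, for every distribution of $\bX$,
includes any given point of the first set and excludes any given point outside
the second one, each with probability at least $3/4$.

It turns out that for random sets every further quantile may have to be paid
for. Let $N(S,\eps)$ be the smallest number of closed intervals of length
$\eps$ which cover $S$. Our main result, Theorem~\ref{thm:main}, states that,
for $d\geq3$, for each compact set $S\subset(0,1)$ with at least two points,
and for all sufficiently small $\eps$,
\begin{equation}
  \label{eq:main-intro}
  \sup_{\mu:\,\mu(S)=1}n_\mu(d,\eps)\asymp
  \frac{d+N(S,\eps)}{\eps^2}\,\log\frac1\eps,
\end{equation}
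with constants depending only on $S$. The upper bound is attained by applying
\eqref{eq:gauge} to the empirical distribution. Thus, in a fixed dimension
$d\geq3$, the best accuracy available for all these gauges is of the order
$(\log n/n)^{1/3}$, and not $n^{-1/2}$.

The worst measure in \eqref{eq:main-intro} may depend on $\eps$, but the effect
also occurs for natural individual gauges, and already in the plane. Any
average, with positive weights, of the quantiles at levels
$1/(m+1),\dots,m/(m+1)$ with $m\geq2$ requires at least order $m\eps^{-2}$
observations if $\eps\leq1/(32m)$. If $\mu$ is Ahlfors regular of dimension
$\theta\in(0,1)$, for instance, a Cantor measure, then in each fixed dimension
$d\geq2$ the sample size is $\eps^{-2-\theta}$ up to a logarithmic factor. So
every exponent between two and three occurs. As $\theta$ approaches one, the
exponent approaches three; yet for the uniform distribution on an interval,
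that is, for a trimmed mean, it equals two.

Let us explain the reason. The origin belongs to $\Gae(\bX)$ if and only if
$\gae(h(\bX,w))\geq0$ for all $w$. A quantile of a random convex function need
not be convex, and in a sum of quantiles the numbers of local minima may
multiply. We show that a sum of $m$ minima of pairs of convex functions of one
variable can agree with a concave parabola at $2^m$ points while staying above
it. In two variables, a weighted sum of the order statistics of $m$ convex
functions can touch a paraboloid in the same way at $m!$ points. One further
quantile then cancels the paraboloid and places an independent coin at each
point of contact. Deciding about the origin amounts to detecting one slightly
biased coin among all of them.

The closest earlier results come from the scenario approach to convex
optimisation, see \citet{cal:cam05}. For a single quantile, the bound of
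\citet{cam:gar11} corresponds to a sample size of order
$d\eps^{-2}\log(1/\eps)$, and several chance constraints are treated by
\citet{sch13}. Our upper bounds adapt their use of Helly's theorem, which is a
sample compression argument in the sense of \citet{flo:war95}. The main
contribution here consists of the lower bounds. The estimates for risk
measures by \citet{bar:tan23} and \citet{leqi22} concern the error in the
value, under moment or boundedness assumptions, while \citet{are:duc25} study
distribution-free minimisation of expected convex losses. The sample depth
investigated by \citet{gon22} is a different object, which assigns a depth to
sets and not to points.

Section~\ref{sec:gauges} fixes the class of gauges and the notion of accuracy.
Upper bounds are proved in Section~\ref{sec:empirical}.
Section~\ref{sec:functions} turns random convex functions into random sets and
derives a general lower bound, for which Section~\ref{sec:order} supplies two
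deterministic constructions. The main theorem is proved in
Section~\ref{sec:levels}, and Section~\ref{sec:special} deals with individual
gauges.

\section{Gauges built from quantiles}
\label{sec:gauges}

\subsection{Shifted gauges}

The probability space is assumed to be complete, and all random closed convex
sets are almost surely nonempty; see \citet{mo17} for the measurability facts
used below. We write $\|\cdot\|$ for the Euclidean norm and $B$ for the closed
unit ball. Unless stated otherwise, $c$ and $C$ denote positive absolute
constants, which may change from line to line.

For a random variable $Y$ with values in $(-\infty,\infty]$, we use the upper
quantile
\begin{displaymath}
  \qu_t(Y)=\inf\big\{y\in\R:\P\{Y\leq y\}>t\big\},\qquad t\in(0,1).
\end{displaymath}
It follows from the definition that, for $0\leq\delta<t<1$,
\begin{equation}
  \label{eq:compare}
  \P\{Y\leq y\}\leq\P\{Y'\leq y\}+\delta\ \text{ for all }y\in\R
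  \quad\Longrightarrow\quad \qu_{t-\delta}(Y')\leq\qu_t(Y).
\end{equation}
Let $\mu$ be a probability measure with compact support $S_\mu\subset(0,1)$. We
always assume that $\eps>0$ is so small that $S_\mu\subset(\eps,1-\eps)$. For
$|\delta|\leq\eps$, put
\begin{displaymath}
  \gae_\delta(Y)=\int\qu_{t+\delta}(Y)\,\mu(dt)\in(-\infty,\infty].
\end{displaymath}
Each $\gae_\delta$ is a gauge function, and $\gae=\gae_0$. The corresponding set
\eqref{eq:gauge} is denoted by $\Gae_\delta(\bX)$. It increases with $\delta$ and
satisfies $\Gae_\delta(\bX-x)=\Gae_\delta(\bX)-x$. Furthermore,
\begin{equation}
  \label{eq:origin}
  0\in\Gae_\delta(\bX)\quad\Longleftrightarrow\quad
  \gae_\delta(h(\bX,w))\geq0\ \text{ for all }w\in\R^d.
\end{equation}

\subsection{Sample size}

Let $\bX_1,\dots,\bX_n$ be independent copies of $\bX$. An \emph{estimator} is a
subset $\bY$ of $\R^d$, which is a function of this sample such that
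$\{x\in\bY\}$ is an event for each $x$.

\begin{definition}
  \label{def:size}
  An estimator $\bY$ is \emph{$\eps$-accurate} if, for every random closed
  convex set $\bX$ in $\R^d$ and every $x\in\R^d$,
  \begin{displaymath}
    \P\{x\in\bY\}\geq\tfrac34\ \text{ if }x\in\Gae_{-\eps}(\bX),\qquad
    \P\{x\in\bY\}\leq\tfrac14\ \text{ if }x\notin\Gae_{\eps}(\bX).
  \end{displaymath}
  The smallest $n$ for which such an estimator exists is denoted by
  $n_\mu(d,\eps)$.
\end{definition}

The estimator may depend on $\mu$ and $\eps$. Passing from $\bX$ to
$\bX\times\{0\}$ shows that $n_\mu(d,\eps)$ is nondecreasing in $d$.

Denote by $\hq_t(w)$ and $\hg_\delta(w)$ the values of $\qu_t$ and $\gae_\delta$ at
the empirical distribution of $h(\bX_1,w),\dots,h(\bX_n,w)$. If $\hq_t(w)$ is
finite, then more than $tn$ of these numbers are at most $\hq_t(w)$. The
\emph{empirical gauge} is
\begin{displaymath}
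  \hG=\big\{x\in\R^d:\langle x,w\rangle\leq\hg_0(w)\text{ for all }w\in\R^d\big\}.
\end{displaymath}

\begin{example}[Random singletons]
  Let $\bX=\{X\}$, and let $u\geq0$. If $n\geq C(d+u)\eps^{-2}$, then, with
  probability at least $1-e^{-u}$, the empirical and true probabilities of all
  half-spaces differ by at most $\eps$, see \citet{tal94}. By
  \eqref{eq:compare}, on this event
  $\Gae_{-\eps}(\bX)\subseteq\hG\subseteq\Gae_\eps(\bX)$ for all $\mu$
  simultaneously. The same applies to $\bX=X+\cone$ with a deterministic closed
  convex cone $\cone$.
\end{example}

\section{Empirical set-valued gauges}
\label{sec:empirical}

We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in the form due to
\citet{mas90}: the uniform distance between the empirical and true distribution
functions of $n$ independent identically distributed variables exceeds
$\delta$ with probability at most $2e^{-2n\delta^2}$. The following consequence
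of Helly's theorem is well known.

\begin{lemma}
  \label{lem:helly}
  If a finite family of closed convex sets in $\R^k$ has a nonempty
  intersection, then the point of this intersection with the smallest norm is
  also the point of smallest norm in the intersection of at most $k$ of the
  sets.
\end{lemma}
\begin{proof}
  Let $z$ be this point. If $z=0$, take the empty subfamily. Otherwise, add to
  the family the open ball of radius $\|z\|$ centred at the origin. By Helly's
  theorem, at most $k+1$ members of the enlarged family have an empty
  intersection, and the ball is one of them. The intersection of the others
  contains $z$ and no point of a smaller norm.
\end{proof}

\begin{lemma}
  \label{lem:compress}
  Let $k\geq d$ and $L\geq1$. For $l=1,\dots,L$, let $A_l$ be a measurable map
  from closed convex sets in $\R^d$ to closed convex sets in
  $\R^d\times\R^{k-d}$. Assume that, whenever $0\notin\hG$, there is a set
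  $T\subseteq\{1,\dots,n\}\times\{1,\dots,L\}$ such that
  $\bigcap_{(i,l)\in T}A_l(\bX_i)$ is nonempty and all its points $(w,y)$
  satisfy $\hg_{-\eps/2}(w)<0$. If $u\geq0$ and
  \begin{equation}
    \label{eq:n-compress}
    n\geq16\eps^{-2}\big(k\log(16L\eps^{-2})+u+1\big),
  \end{equation}
  then, for every $\bX$ and $x$,
  \begin{equation}
    \label{eq:error}
    \P\big\{x\in\Gae_{-\eps}(\bX)\setminus\hG\ \text{ or }\
    x\in\hG\setminus\Gae_\eps(\bX)\big\}\leq e^{-u}.
  \end{equation}
\end{lemma}
\begin{proof}
  Replacing $\bX$ with $\bX-x$, assume that $x=0$. If $0\notin\Gae_\eps(\bX)$,
  then $\gae_\eps(h(\bX,w))<0$ for a deterministic $w$. By the DKW inequality
  and \eqref{eq:compare}, we have $\hg_0(w)<0$, and so $0\notin\hG$, with
  probability at least $1-2e^{-2n\eps^2}\geq1-e^{-u}$.

  Now let $0\in\Gae_{-\eps}(\bX)$. For each set $T$ of at most $k$ pairs $(i,l)$,
  let $w_T$ be the $\R^d$-component of the point of smallest norm in
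  $\bigcap_{(i,l)\in T}A_l(\bX_i)$, with $w_T=0$ if the intersection is empty.
  There are at most $(enL/k)^k$ such sets $T$. By Lemma~\ref{lem:helly}, the
  event $\{0\notin\hG\}$ implies that $\hg_{-\eps/2}(w_T)<0$ for one of them.

  Fix $T$. If $\hg_{-\eps/2}(w_T)<0$, then, by \eqref{eq:origin} and
  \eqref{eq:compare}, the empirical and true distribution functions of the
  support function in direction $w_T$ differ by more than $\eps/2$ at some
  point. Keeping $w_T$ unchanged, replace the at most $k$ observations involved
  in $T$ with new independent copies. The new sample is independent of $w_T$,
  and the empirical distribution function changes by at most
  $k/n\leq\eps/4$. The DKW inequality yields that
  $\P\{\hg_{-\eps/2}(w_T)<0\}\leq2e^{-n\eps^2/8}$. Since $\log(ey)\leq y$,
  \begin{displaymath}
    k\log\frac{enL}{k}\leq\frac{n\eps^2}{16}+k\log\frac{16L}{\eps^2},
  \end{displaymath}
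  and so \eqref{eq:error} follows from \eqref{eq:n-compress} by the union bound.
\end{proof}

\begin{theorem}
  \label{thm:upper}
  For every $\mu$, $d\geq1$ and $u\geq0$, the bound \eqref{eq:error} holds for
  all $\bX$ and $x$ if
  \begin{displaymath}
    n\geq C\eps^{-2}\Big(\big(d+N(S_\mu,\eps)\big)\log(1/\eps)+u\Big).
  \end{displaymath}
  In particular, $n_\mu(d,\eps)\leq C(d+N(S_\mu,\eps))\eps^{-2}\log(1/\eps)$.
\end{theorem}
\begin{proof}
  Split $S_\mu$, up to a null set, into $m\leq2N(S_\mu,\eps)$ Borel sets $S_j$
  of diameter at most $\eps/2$ with $c_j=\mu(S_j)>0$, and let $t_j=\inf S_j$.
  Then
  \begin{equation}
    \label{eq:round}
    \hg_{-\eps/2}(w)\leq\sum_{j=1}^m c_j\hq_{t_j}(w)\leq\hg_0(w),\qquad w\in\R^d.
  \end{equation}
  For a closed convex set $F$ and $j=1,\dots,m$, put
  \begin{displaymath}
    A_j(F)=\Big\{(w,y)\in\R^d\times\R^m:h(F,w)\leq y_j,\
    \sum_{l=1}^m c_ly_l\leq-1\Big\}.
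  \end{displaymath}
  If $0\notin\hG$, then, by homogeneity, $\hg_0(v)\leq-1$ for some $v$. By
  \eqref{eq:round}, all $\hq_{t_j}(v)$ are finite. Let $T$ consist of the pairs
  $(i,j)$ with $h(\bX_i,v)\leq\hq_{t_j}(v)$. The corresponding intersection
  contains the point $(v,\hq_{t_1}(v),\dots,\hq_{t_m}(v))$. Each $j$ appears in
  more than $t_jn$ pairs, so that every point $(w,y)$ of the intersection
  satisfies $\hq_{t_j}(w)\leq y_j$ for all $j$. By \eqref{eq:round},
  $\hg_{-\eps/2}(w)\leq-1$. It remains to apply Lemma~\ref{lem:compress} with
  $k=d+m$ and $L=m\leq4/\eps$.
\end{proof}

If the support of $\mu$ has no gaps, then shifting the levels creates enough
room to round the values of the support functions. The variables $y_j$ are then
not needed.

\begin{theorem}
  \label{thm:connected}
  Assume that $S_\mu=[a,b]$ with $b-a\geq\eps$, and let $\mu_*>0$ be the
  infimum of $\mu(I)$ over open intervals $I\subset[a,b]$ of length $\eps/4$.
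  Then \eqref{eq:error} holds for all $\bX$ and $x$ if $u\geq0$ and
  \begin{displaymath}
    n\geq C\eps^{-2}\Big(d\log\frac{1}{\eps\mu_*}+u\Big).
  \end{displaymath}
\end{theorem}
\begin{proof}
  Let $\hg_0(v)<0$, and write $q(t)=\hq_t(v)$. The numbers $y_-=q(a-\eps/4)$ and
  $y_+=q(b-\eps/4)$ are finite, and $y_-<0$. Rescale $v$ so that
  $\max(|y_-|,|y_+|)=1$, and put $\bar q=\max(y_-,\min(q,y_+))$. We claim that
  \begin{equation}
    \label{eq:slack}
    \int\bar q(t-\eps/2)\,\mu(dt)<-\mu_*/2.
  \end{equation}
  If $y_+-y_-<1/2$, then $y_-=-1$ and $\bar q\leq y_+<-1/2$, which proves the
  claim. Otherwise, take $y\in[y_-,y_+)$. The number $\tau=\inf\{t:q(t)>y\}$
  belongs to $[a-\eps/4,b-\eps/4]$, so that $(\tau,\tau+\eps/2)\cap[a,b]$
  contains an open interval of length $\eps/4$. For all $t$ in this interval,
  $\bar q(t-\eps/2)\leq y<\bar q(t)$. Integration over $y$ gives
  \begin{displaymath}
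    \int\big(\bar q(t)-\bar q(t-\eps/2)\big)\,\mu(dt)\geq\mu_*(y_+-y_-)\geq\mu_*/2.
  \end{displaymath}
  Since $\bar q\leq q$ on $[a,b]$ and $\int q\,d\mu<0$, we obtain
  \eqref{eq:slack}.

  Let $Q=\lceil2/\mu_*\rceil$ and $A_l(F)=\{w:h(F,w)\leq l/Q\}$ for
  $l=-Q,\dots,Q$. For each $i$ with $h(\bX_i,v)\leq y_+$, include in $T$ the pair
  $(i,l)$, where $l=\lceil Q\max(h(\bX_i,v),y_-)\rceil$. The corresponding
  intersection contains $v$. Each of its points $w$ satisfies
  $\hq_t(w)\leq\bar q(t)+1/Q$ for all $t\leq b-\eps/4$, and so
  $\hg_{-\eps/2}(w)<0$ by \eqref{eq:slack}. Apply Lemma~\ref{lem:compress} with
  $k=d$ and $L=2Q+1$.
\end{proof}

\begin{remark}
  The point $x$ can be replaced with a compact convex set $D$. If $D$ hits
  $\Gae_{-\eps}(\bX)$, then \eqref{eq:error} shows that it hits $\hG$ with
  probability at least $1-e^{-u}$. If $D$ misses $\Gae_\eps(\bX)$, then, by
  Helly's theorem, it misses the intersection of $d+1$ of the half-spaces which
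  define $\Gae_\eps(\bX)$. Hence, it misses $\hG$ with probability at least
  $1-2(d+1)e^{-2n\eps^2}$.
\end{remark}

\section{Random convex functions and related random sets}
\label{sec:functions}

Fix $\mu$ and $\eps$. A \emph{block} is a nondegenerate interval
$I=[a,a+\ell]\subseteq[0,1]$, whose endpoints are at distance greater than
$\eps$ from $S_\mu$. Let $V\subset\R^{d-1}$ be a nonempty compact convex set. A
random convex function $F$ on $V$ is called \emph{regular} if its supremum norm
and its Lipschitz constant have a deterministic bound. For $|\delta|\leq\eps$,
put
\begin{displaymath}
  \Gamma_\delta(I,F;s)=\int_I\qu_{(t+\delta-a)/\ell}(F(s))\,\mu(dt),\qquad s\in V.
\end{displaymath}
The following lemma shows that different blocks can be assigned unrelated
random functions.

\begin{lemma}
  \label{lem:stack}
  Let $I_0,\dots,I_k$ be blocks with disjoint interiors which cover $[0,1]$, and
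  let $F_0,\dots,F_k$ be regular random convex functions on $V$. Let $J$ be
  independent of them and equal to $j$ with probability given by the length of
  $I_j$. Then there is a random compact convex set $\bX$ in $\R^d$ such that,
  for $|\delta|\leq\eps$,
  \begin{displaymath}
    0\in\Gae_\delta(\bX)\quad\Longleftrightarrow\quad
    \sum_{j=0}^k\Gamma_\delta(I_j,F_j;s)\geq0\ \text{ for all }s\in V.
  \end{displaymath}
  The set $\bX$ is obtained from $(J,F_J)$ by a map which depends only on $\mu$,
  $V$, the blocks and the common bound from the definition of regularity.
\end{lemma}
\begin{proof}
  Choose constants $b_j$ with $\sum_j b_j\mu(I_j)=0$, which are so far apart that
  all values of $F_i+b_i$ are smaller than all values of $F_j+b_j$ whenever $I_i$
  lies to the left of $I_j$. Put $F=F_J+b_J$. If $t$ is an interior point of
  $I_j=[a,a+\ell]$, then $\qu_t(F(s))=b_j+\qu_{(t-a)/\ell}(F_j(s))$. Hence,
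  \begin{equation}
    \label{eq:stack}
    \gae_\delta(F(s))=\sum_{j=0}^k\Gamma_\delta(I_j,F_j;s).
  \end{equation}
  At each point of $V$, the function $F$ has a supporting affine minorant whose
  coefficients have a deterministic bound. Thus, for a large enough
  deterministic $R$, the set
  \begin{displaymath}
    A=\big\{x\in RB:\langle x,(s,1)\rangle\leq F(s)\text{ for all }s\in V\big\}
  \end{displaymath}
  satisfies $h(A,(s,1))=F(s)$ on $V$. Let $\cone$ be the cone generated by
  $V\times\{1\}$, let $\cone^o$ be its polar, and let $\pi$ be the metric
  projection onto $\cone$. Put $\bX=A+R(\cone^o\cap B)$. Then
  \begin{displaymath}
    h(\bX,w)=h(A,w)+R\|w-\pi w\|\geq h(A,\pi w)=h(\bX,\pi w).
  \end{displaymath}
  By monotonicity and homogeneity, it suffices to check \eqref{eq:origin} for
  $w=(s,1)$ with $s\in V$. For such $w$, we have $h(\bX,w)=F(s)$, and the
  statement follows from \eqref{eq:stack}.
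\end{proof}

Blocks with disjoint interiors can always be completed to such a covering by
adding further blocks, to which we assign the zero function.

\begin{definition}
  A \emph{reference block of width $\gamma\geq4\eps$} is a block $I_0$ together
  with a point $t_0\in S_\mu\cap I_0$ at distance at least $\gamma$ from both its
  endpoints. We write $\alpha=\mu([t_0-\eps,t_0+\eps))/\mu(I_0)$, which is
  positive.
\end{definition}

\begin{proposition}
  \label{prop:lower}
  Let $I_0,\dots,I_k$ be blocks with disjoint interiors, where $I_0$ is a
  reference block of width $\gamma$. Let $F_1,\dots,F_k$ be regular random convex
  functions on $V\subset\R^{d-1}$, and put
  $\Gamma_\delta(s)=\sum_{j=1}^k\Gamma_\delta(I_j,F_j;s)$. Assume that, for some
  $\rho>0$ and some $s_1,\dots,s_M\in V$ with pairwise distances greater than
  $2\rho$,
  \begin{equation}
    \label{eq:contact}
    \Gamma_{-\eps}(s)\geq-\|s\|^2,\quad s\in V,\qquad\quad
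    \Gamma_\eps(s_i)<-\|s_i\|^2+\alpha\rho^2,\quad i=1,\dots,M.
  \end{equation}
  Then
  \begin{displaymath}
    n_\mu(d,\eps)\geq\frac{\gamma\log(M+1)}{48\,\eps^2}.
  \end{displaymath}
  This remains true if Definition~\ref{def:size} is restricted to random compact
  convex sets.
\end{proposition}
\begin{proof}
  For $\xi\in\{0,1\}^M$, define
  \begin{displaymath}
    \psi_\xi(s)=\|s\|^2-\sum_{i=1}^M\xi_i\big(\rho-\|s-s_i\|\big)_+^2.
  \end{displaymath}
  In a neighbourhood of $s_i+\rho B$, this is an affine function plus the convex
  increasing function $r^2-\xi_i(\rho-r)_+^2$ of $r=\|s-s_i\|$. Outside these
  disjoint balls, it equals $\|s\|^2$. So $\psi_\xi$ is locally convex, hence
  convex.

  Write $I_0=[a,a+\ell]$ and $\alpha_0=\mu([a,t_0-\eps))/\mu(I_0)$. Let
  \begin{displaymath}
    F_0=\frac{\psi_\xi+\alpha_0\rho^2}{\mu(I_0)},
  \end{displaymath}
  where $\xi_1,\dots,\xi_M$ are independent Bernoulli variables with parameters
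  $p_1,\dots,p_M$. At each $s$, at most one of them affects the value of
  $\psi_\xi(s)$. Therefore,
  \begin{equation}
    \label{eq:coins}
    \Gamma_\delta(I_0,F_0;s)=\|s\|^2+\alpha_0\rho^2
    -\sum_{i=1}^M\big(\rho-\|s-s_i\|\big)_+^2\,
    \frac{\mu([a,a+\ell p_i-\delta))}{\mu(I_0)}.
  \end{equation}
  Define $p$ and $p'$ by $a+\ell p=t_0-2\eps$ and $a+\ell p'=t_0+2\eps$. Under
  $\P_0$, let all parameters be equal to $p$. Under $\P_i$, $i=1,\dots,M$, let
  $p_i=p'$, and let all other parameters be equal to $p$. Construct $\bX$ by
  Lemma~\ref{lem:stack}.

  Under $\P_0$, formula \eqref{eq:coins} yields
  $\Gamma_{-\eps}(I_0,F_0;s)\geq\|s\|^2$, so that $0\in\Gae_{-\eps}(\bX)$ by
  \eqref{eq:contact}. Under $\P_i$, it yields
  $\Gamma_\eps(I_0,F_0;s_i)=\|s_i\|^2-\alpha\rho^2$, so that
  $0\notin\Gae_\eps(\bX)$. Thus, an $\eps$-accurate estimator distinguishes
  $\P_0$ from each of $\P_1,\dots,\P_M$ with error probabilities at most $1/4$.

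  We conclude by the standard second moment argument, see
  \citet[Chapter~2]{tsy09}. One observation is a function of $J$, of $\xi$ if
  $J=0$, and of $F_J$ if $J\neq0$. Let $Z_i$ be the density of $\P_i$ with respect
  to $\P_0$ for these data. It equals one if $J\neq0$ and depends only on $\xi_i$
  if $J=0$. Hence, $\E_0Z_iZ_{i'}=1$ for $i\neq i'$, and
  \begin{displaymath}
    \E_0Z_i^2-1=\frac{\ell(p'-p)^2}{p(1-p)}
    =16\eps^2\Big(\frac1{\ell p}+\frac1{\ell(1-p)}\Big)\leq\frac{48\eps^2}{\gamma},
  \end{displaymath}
  since $\ell p\geq\gamma/2$ and $\ell(1-p)\geq\gamma$. Let $Z$ be the density of
  the mixture $M^{-1}\sum_i\P_i^{\otimes n}$ with respect to $\P_0^{\otimes n}$. The
  probabilities of the event $\{0\in\bY\}$ under these two measures differ by at
  least $1/2$, so that $\E_0|Z-1|\geq1$. Consequently,
  \begin{displaymath}
    1\leq\E_0(Z-1)^2\leq\frac{(1+48\eps^2/\gamma)^n-1}{M},
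  \end{displaymath}
  which gives the stated bound.
\end{proof}

All lower bounds below are derived from this proposition, and so they hold for
random compact convex sets.

\section{Order statistics of convex functions}
\label{sec:order}

To apply Proposition~\ref{prop:lower}, we need sums of quantiles which touch
$-\|s\|^2$ from above at many points. If $F$ is uniformly distributed on
$f_1,\dots,f_K$, then $\qu_t(F(s))=f_{(j)}(s)$ for $(j-1)/K<t<j/K$, where
$f_{(1)}(s)\leq\dots\leq f_{(K)}(s)$ are the ordered values. So it suffices to
deal with order statistics of deterministic convex functions.

\subsection{Functions of one variable}

The first construction is related to the expansion of a parabola in sawtooth
functions, which was used for neural networks by \citet{yar17}, following
\citet{tel16}.

\begin{lemma}
  \label{lem:line}
  For all integers $K\geq2$ and $m\geq1$, there are convex piecewise affine
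  functions $f_{j,r}$, $0\leq j<m$, $0\leq r<K$, such that
  \begin{displaymath}
    \sum_{j=0}^{m-1}\min_{0\leq r<K}f_{j,r}(s)\geq-s^2,\qquad s\in[0,K^m],
  \end{displaymath}
  with equality at $K^m$ points.
\end{lemma}
\begin{proof}
  Let $\phi_j$ be the piecewise affine interpolation of $s^2$ at the integer
  multiples of $K^j$. Fix $j$ and write $P=K^{j+1}$. The function
  $\phi_{j+1}-\phi_j$ is even and $P$-periodic. On $[0,P]$, it is the minimum of
  $K$ affine functions $\ell_0,\dots,\ell_{K-1}$ with slopes
  $P-(2r+1)K^j\in(-P,P)$. Hence, with $\sigma(s)=\dist(s,2P\Z)$,
  \begin{displaymath}
    \phi_{j+1}(s)-\phi_j(s)=\min_r\ell_r(\sigma(s)),\qquad s\in\R.
  \end{displaymath}
  The slope of $\ell_r\circ\sigma$ jumps only at multiples of $P$, and by less
  than $2P$ in absolute value. At each of these points, the slope of
  $\phi_{j+1}$ increases by $2P$. Thus,
  $f_{j,r}=2^j(\phi_{j+1}+\ell_r\circ\sigma)$ is convex, and
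  \begin{displaymath}
    \sum_{j=0}^{m-1}\min_rf_{j,r}
    =\sum_{j=0}^{m-1}\big(2^{j+1}\phi_{j+1}-2^j\phi_j\big)=2^m\phi_m-\phi_0.
  \end{displaymath}
  On $[0,K^m]$, the function $\phi_m$ is linear, so we may subtract
  $2^m\phi_m-1/4$ from each $f_{0,r}$. The sum then becomes $1/4-\phi_0$. Finally,
  $\phi_0(s)\leq s^2+1/4$, with equality for $s\in\Z+1/2$.
\end{proof}

\subsection{Functions of two variables}

In Lemma~\ref{lem:line}, each summand has its own $K$ functions. With two
variables, all summands can draw from the same family, so that the functions
which are not selected at one level are used again at the next. This is the
source of the logarithm in \eqref{eq:main-intro} when $S$ is an interval.

\begin{lemma}
  \label{lem:plane}
  Let $K\geq0$ and $\mathcal J\subseteq\{1,\dots,K\}$. There are weights
  $c_1,\dots,c_K\geq0$, with $c_j>0$ if and only if $j\in\mathcal J$, and convex
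  Lipschitz functions $f_1,\dots,f_K$ on $\R^2$ such that
  \begin{equation}
    \label{eq:plane}
    \sum_{j=1}^Kc_jf_{(j)}(s)\geq-\|s\|^2,\qquad s\in\R^2,
  \end{equation}
  with equality at no fewer than $\prod_{j\in\mathcal J}(K-j+1)$ points.
\end{lemma}
\begin{proof}
  We use induction on $K$. If $K=0$, the sum is empty, and equality holds at the
  origin. For $K\geq1$, apply the statement to $K-1$ and the set
  $\{j-1:j\in\mathcal J,\ j\geq2\}$. This yields weights $c'_1,\dots,c'_{K-1}$,
  functions $g_1,\dots,g_{K-1}$, and a set $E$ of
  $\prod_{j\in\mathcal J,\,j\geq2}(K-j+1)$ points at which equality holds.

  If $1\notin\mathcal J$, take the weights $(0,c'_1,\dots,c'_{K-1})$ and add to
  the family a constant function which is below all $g_i$ on $E$. Then
  $f_{(j+1)}\geq g_{(j)}$ everywhere, with equality on $E$, as required.

  Let $1\in\mathcal J$. Choose distinct unit vectors $u_1,\dots,u_K\in\R^2$ and
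  put
  \begin{displaymath}
    \ell_r(s)=5-\lambda\big(1-\langle s,u_r\rangle\big),
  \end{displaymath}
  where $\lambda$ is so large that $\ell_r(u_{r'})\leq-2$ for $r'\neq r$. Note
  that $\ell_r(u_r)=5$. For each $r$, relabel the functions $g_1,\dots,g_{K-1}$ as
  $g_{r,i}$, $i\in\{1,\dots,K\}\setminus\{r\}$. For $\beta>0$, take the weights
  $(1,\beta c'_1,\dots,\beta c'_{K-1})$, write $c'=\sum_jc'_j$, and define
  \begin{align*}
    p_{r,r}(s)&=\|s-u_r\|^2-\|s\|^2-\beta c'\ell_r(s),\\
    p_{r,i}(s)&=\ell_r(s)+\beta^3g_{r,i}\big(\beta^{-2}(s-u_r)\big),\qquad i\neq r,\\
    f_i(s)&=\max_{1\leq r\leq K}p_{r,i}(s).
  \end{align*}
  Since $p_{r,r}$ is affine, all these functions are convex and Lipschitz.

  Fix $s$, and let $r$ be an index for which $f_r(s)$ is the smallest. Then
  $f_{(1)}(s)\geq p_{r,r}(s)$, while $f_{(2)}(s),\dots,f_{(K)}(s)$ dominate the
  ordered values of $p_{r,i}(s)$, $i\neq r$. With $z=\beta^{-2}(s-u_r)$, we obtain
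  \begin{align}
    \sum_{j=1}^Kc_jf_{(j)}(s)
    &\geq p_{r,r}(s)+\beta c'\ell_r(s)+\beta^4\sum_{j=1}^{K-1}c'_jg_{(j)}(z)\notag\\
    &\geq\|s-u_r\|^2-\|s\|^2-\beta^4\|z\|^2=-\|s\|^2.\label{eq:chain}
  \end{align}
  So \eqref{eq:plane} holds for every $\beta>0$.

  Now let $s=u_r+\beta^2z$ with $z\in E$, and let $\beta\downarrow0$. Since the
  $g_i$ are Lipschitz, the terms $\beta^3g_i(\beta^{-2}(s-u_{r'}))$ tend to zero
  for all $r'$. Hence, the values at $s$ have the following limits:
  \begin{align*}
    p_{r,r}(s)&\to-1, & p_{r',r}(s)&\to\ell_{r'}(u_r)\leq-2, && r'\neq r,\\
    p_{r,i}(s)&\to5, & p_{i,i}(s)&\to\|u_r-u_i\|^2-1\leq3, && i\neq r,
  \end{align*}
  and $p_{r',i}(s)\to\ell_{r'}(u_r)\leq-2$ if $r'\notin\{r,i\}$. For small
  $\beta$, we therefore have $f_i(s)=p_{r,i}(s)$ for all $i$, and $f_r(s)$ is the
  smallest of these values. Both inequalities in \eqref{eq:chain} then become
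  equalities. There are finitely many pairs $(r,z)$, so a single small $\beta$
  serves all of them and yields $K|E|$ distinct points.
\end{proof}

For $\mathcal J=\{1,\dots,K\}$, the lemma provides $K!$ points of contact. This
cannot be improved. Indeed, each ordering of the functions accounts for at most
one such point if the weights decrease, as they do in the above proof for small
$\beta$: in this case $\|s\|^2+\sum_jc_jf_{(j)}(s)$ is the minimum of $K!$
strictly convex functions.

\section{Gauges with a given set of levels}
\label{sec:levels}

\begin{theorem}
  \label{thm:main}
  Let $\kappa\in(0,1/3]$, and let $S\subseteq[\kappa,1-\kappa]$ be a compact set of
  diameter at least $\kappa$. For all $d\geq3$ and $0<\eps\leq c\kappa^2$,
  \begin{displaymath}
    c\kappa\,\frac{d+N(S,\eps)}{\eps^2}\log\frac1\eps
    \leq\sup_{\mu:\,\mu(S)=1}n_\mu(d,\eps)
    \leq C\,\frac{d+N(S,\eps)}{\eps^2}\log\frac1\eps.
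  \end{displaymath}
\end{theorem}
\begin{proof}
  The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, it
  suffices to obtain the two summands separately.

  \emph{The number of levels.} Write $N=N(S,\eps)$. Split $S$ at the midpoint of
  its convex hull into two closed parts. One of them, denoted by $S'$, satisfies
  $N(S',\eps)\geq N/2$. Let $t_0$ be the extreme point of $S$ on the opposite
  side, so that its distance to the convex hull of $S'$ is at least $\kappa/2$.
  Put $I_0=[t_0-\kappa/4,t_0+\kappa/4]$.

  Consider the four grids $\eps(4\Z+i)$, $i=0,1,2,3$, with cells of length
  $4\eps$. Call a cell \emph{occupied} if it contains a point of $S'$ at distance
  greater than $\eps$ from its endpoints. Every point of $S'$ occupies a cell of
  one of the grids, and the points occupying a cell are covered by two intervals
  of length $\eps$. Thus, one of the grids has $m\geq N/16$ occupied cells. Let
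  $I_1$ be the union of the consecutive cells of this grid, which starts with the
  first occupied cell and ends $\lceil\kappa/(40\eps)\rceil$ cells after the last
  one. If $\eps\leq\kappa/50$, then $I_1$ extends by less than $\kappa/4$ beyond
  the convex hull of $S'$. So it is contained in $[0,1]$ and is disjoint from
  $I_0$.

  Number the cells of $I_1$ from left to right by $1,\dots,K$, let $\mathcal J$ be
  the set of occupied cells, and choose a point $t_j\in S'$ occupying cell $j$
  for each $j\in\mathcal J$. Take $c_j$ and $f_j$ from Lemma~\ref{lem:plane} and
  put $\bar c=1+\sum_jc_j$. Let $\mu$ assign mass $1/\bar c$ to $t_0$ and mass
  $c_j/\bar c$ to $t_j$. Then $I_0$ is a reference block of width $\kappa/4$, and
  $I_1$ is a block. Let $F_1$ be uniformly distributed on
  $\bar cf_1,\dots,\bar cf_K$. For $|\delta|\leq\eps$, the point $t_j+\delta$ lies
  in the interior of cell $j$, and so
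  \begin{displaymath}
    \Gamma_\delta(I_1,F_1;s)=\sum_{j\in\mathcal J}c_jf_{(j)}(s).
  \end{displaymath}
  By Lemma~\ref{lem:plane}, this function is at least $-\|s\|^2$, with equality at
  $M\geq(\kappa/(40\eps))^m$ points. Thus, \eqref{eq:contact} holds for a disk $V$
  containing these points and for any sufficiently small $\rho$. By
  Proposition~\ref{prop:lower}, for $\eps\leq\kappa^2/1600$,
  \begin{displaymath}
    n_\mu(d,\eps)\geq n_\mu(3,\eps)
    \geq\frac{\kappa m}{192\,\eps^2}\log\frac{\kappa}{40\eps}
    \geq c\kappa\frac{N}{\eps^2}\log\frac1\eps.
  \end{displaymath}

  \emph{The dimension.} Let $\mu$ assign mass $1/2$ to each of $t_0=\min S$ and
  $t_1=\max S$. Take the reference block $I_0=[t_0-\kappa/4,t_0+\kappa/4]$, for
  which $\alpha=1$, and the block $I_1=[t_1-\kappa/4,t_1+3\kappa/4]$. Let $V$ be
  the unit ball in $\R^{d-1}$, and put $r(s)=(1+\|s\|^2)^{1/2}$.

  Let $\zeta$ be a standard Gaussian vector in $\R^d$, conditioned to lie in a
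  ball of probability greater than $1-\eps/\kappa$, and let
  $Y(s)=\langle\zeta,(s,1)\rangle$. The distribution function of $Y(s)/r(s)$
  differs from the standard normal one, $\Phi$, by at most $\eps/\kappa$. Hence,
  for $|\delta|\leq\eps\leq\kappa/16$,
  \begin{displaymath}
    \Phi^{-1}(1/4-2\eps/\kappa)\leq\frac{\qu_{1/4+\delta/\kappa}(Y(s))}{r(s)}
    \leq\Phi^{-1}(1/4+2\eps/\kappa).
  \end{displaymath}
  Put $\lambda=-\Phi^{-1}(1/4-2\eps/\kappa)$, so that $\lambda>1/2$, and define
  \begin{displaymath}
    F_1(s)=2\big(6Y(s)/\lambda+6r(s)-\|s\|^2\big).
  \end{displaymath}
  On $V$, the eigenvalues of the Hessian of $6r$ are at least
  $6\cdot2^{-3/2}>2$. So $F_1$ is a regular random convex function. Since
  $\Phi^{-1}$ is Lipschitz on $[1/8,3/8]$, there is an absolute constant $C_1$ such
  that
  \begin{displaymath}
    -\|s\|^2\leq\Gamma_\delta(I_1,F_1;s)\leq-\|s\|^2+C_1\eps/\kappa,
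    \qquad s\in V,\ |\delta|\leq\eps.
  \end{displaymath}
  Let $\rho^2=2C_1\eps/\kappa$. By comparison of volumes, a maximal subset of $V$
  with pairwise distances greater than $2\rho$ has $M\geq(2\rho)^{-(d-1)}$ points.
  They satisfy \eqref{eq:contact}, and Proposition~\ref{prop:lower} yields, for
  $\eps\leq c\kappa^2$,
  \begin{displaymath}
    n_\mu(d,\eps)\geq\frac{\kappa(d-1)}{384\,\eps^2}\log\frac{\kappa}{8C_1\eps}
    \geq c\kappa\frac{d}{\eps^2}\log\frac1\eps.\qedhere
  \end{displaymath}
\end{proof}

Taking $S=[1/3,2/3]$ for the lower bound and using Theorem~\ref{thm:upper} for
the upper one, we obtain the worst case over the whole class.

\begin{corollary}
  For $d\geq3$ and $\eps\leq c$, the supremum of $n_\mu(d,\eps)$ over all $\mu$
  with $S_\mu\subset(\eps,1-\eps)$ equals, up to absolute constant factors,
  \begin{displaymath}
    \Big(\frac{d}{\eps^2}+\frac1{\eps^3}\Big)\log\frac1\eps.
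  \end{displaymath}
\end{corollary}

\begin{remark}
  Definition~\ref{def:size} is affine invariant and involves no spatial
  tolerance, like the classical guarantee for sample quantiles. This is
  essential. If $\bX\subseteq B$ almost surely, then the DKW inequality, applied
  on an $\eta$-net of the unit sphere with $\eta\in(0,1)$, shows that
  $Cd\eps^{-2}\log(3/\eta)$ observations suffice to ensure
  \begin{displaymath}
    \gae_{-\eps}(h(\bX,w))-2\eta\leq\hg_0(w)\leq\gae_\eps(h(\bX,w))+2\eta
  \end{displaymath}
  for all unit vectors $w$ with probability at least $3/4$. In a fixed dimension,
  the random sets behind our lower bounds therefore necessarily have features
  which are exponentially small in the number of levels.
\end{remark}

\section{Special cases of gauges}
\label{sec:special}

The weights in Lemma~\ref{lem:plane} are produced by the construction. In
contrast, Lemma~\ref{lem:line} works with any prescribed weights, provided that
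they are followed by gaps. For an integer $K\geq2$, call a block $I=[a,a+Kb]$ a
\emph{$K$-window} if
\begin{displaymath}
  \emptyset\neq S_\mu\cap I\subset(a+\eps,a+b-\eps).
\end{displaymath}

\begin{proposition}
  \label{prop:windows}
  If there are $m$ disjoint $K$-windows, which are also disjoint from a
  reference block of width $\gamma$, then
  \begin{displaymath}
    n_\mu(d,\eps)\geq\frac{\gamma m\log K}{48\,\eps^2},\qquad d\geq2.
  \end{displaymath}
\end{proposition}
\begin{proof}
  Denote the windows by $I_1,\dots,I_m$; they have positive $\mu$-measure. Let
  $F_j$ be uniformly distributed on the functions $f_{j-1,r}/\mu(I_j)$,
  $0\leq r<K$, from Lemma~\ref{lem:line}. All quantile levels appearing in
  $\Gamma_\delta(I_j,F_j;s)$ belong to $(0,1/K)$, so that
  $\Gamma_\delta(I_j,F_j;s)=\min_rf_{j-1,r}(s)$ for $|\delta|\leq\eps$. Apply
  Proposition~\ref{prop:lower} with $V=[0,K^m]$, $M=K^m$ and a small $\rho$.
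\end{proof}

\subsection{Finite averages of quantiles}

\begin{theorem}
  \label{thm:finite}
  Let $m\geq2$, and let $\mu$ assign arbitrary positive masses to the points
  $j/(m+1)$, $j=1,\dots,m$, and no mass elsewhere. For $d\geq2$ and
  $\eps\leq1/(32m)$,
  \begin{displaymath}
    c\,\frac{m}{\eps^2}\log\frac1{m\eps}\leq n_\mu(d,\eps)
    \leq C\,\frac{d+m}{\eps^2}\log\frac1\eps.
  \end{displaymath}
\end{theorem}
\begin{proof}
  The upper bound is contained in Theorem~\ref{thm:upper}. Put $\Delta=1/(m+1)$
  and $k=\lfloor m/2\rfloor$. The interval $I_0=[0,(k+1/2)\Delta]$ with
  $t_0=\lceil k/2\rceil\Delta$ is a reference block of width $1/8$, because
  $k\Delta/2\geq1/8$. Let $K=\lfloor\Delta/(8\eps)\rfloor$. Then $K\geq2$ and
  $K\geq1/(24m\eps)$, whence $6\log K\geq\log(1/(m\eps))$. The intervals
  \begin{displaymath}
    [j\Delta-2\eps,\ j\Delta-2\eps+4K\eps],\qquad j=k+1,\dots,m,
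  \end{displaymath}
  have length at most $\Delta/2$. They form at least $m/2$ disjoint $K$-windows,
  disjoint from $I_0$, and Proposition~\ref{prop:windows} applies.
\end{proof}

The two bounds are of the same order if $d\leq m\leq\eps^{-1/2}$. Choosing $m$ of
the order $1/\eps$ shows that the worst case in the plane lies between
$c\eps^{-3}$ and $C\eps^{-3}\log(1/\eps)$. We have not determined whether the
logarithm is needed for $d=2$.

\subsection{Fractal sets of levels}

The measure $\mu$ is said to be \emph{Ahlfors regular of dimension $\theta$} if,
for some $A\geq1$,
\begin{displaymath}
  A^{-1}r^\theta\leq\mu([t-r,t+r])\leq Ar^\theta,\qquad t\in S_\mu,\ 0<r\leq1.
\end{displaymath}

\begin{theorem}
  \label{thm:fractal}
  Let $\mu$ be Ahlfors regular of dimension $\theta\in(0,1)$. There are positive
  constants $c_\mu$ and $C_\mu$ such that, for all $d\geq2$ and $\eps\leq c_\mu$,
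  \begin{displaymath}
    c_\mu\,\eps^{-2-\theta}\leq n_\mu(d,\eps)
    \leq C_\mu\big(d\eps^{-2}+\eps^{-2-\theta}\big)\log\frac1\eps.
  \end{displaymath}
\end{theorem}
\begin{proof}
  Write $S=S_\mu$. Regularity implies $N(S,\eps)\leq C_\mu\eps^{-\theta}$, so the
  upper bound follows from Theorem~\ref{thm:upper}.

  For the lower bound, we use the familiar fact that $S$ is porous: there is
  $\eta\in(0,1)$ such that each closed interval of length $r\leq1$ contains a
  closed interval of length $\eta r$ which misses $S$. Indeed, split the interval
  into $3L$ equal cells. If all of them hit $S$, choose a point of $S$ in every
  third cell. The $L$ intervals of radius $r/(4L)$ around these points are
  disjoint and lie within distance $2r$ of the first point. Hence,
  $LA^{-1}(r/(4L))^\theta\leq A(2r)^\theta$, which is impossible for large $L$.

  Fix a point $t_1\notin S$ between $t_0=\min S$ and $\max S$. For small $\eps$,
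  the interval $I_0=[0,t_1]$ is a reference block of width
  $\gamma=\min(t_0,t_1-t_0)$. Put $r=32\eps/\eta^2$. The set $S'=S\cap[t_1,1]$ has
  positive measure. A maximal subset of $S'$ with pairwise distances greater than
  $3r$ has at least $\mu(S')A^{-1}(3r)^{-\theta}$ points. We construct a
  $2$-window near each such point $t$.

  Choose a closed interval of length $\eta r$ in $[t,t+r]$ which misses $S$, and
  let $t'$ be the largest point of $S$ to its left. Then $t'\in[t,t+r]$, and
  $(t',t'+\eta r]$ misses $S$. Next, choose a closed interval of length
  $\eta^2r/8=4\eps$ in $[t'-\eta r/8,t']$ which misses $S$, and let $a$ be its
  midpoint. With $b=\eta r/4$, we have
  \begin{displaymath}
    \dist(a,S)\geq2\eps,\qquad a+b\geq t'+\frac{\eta r}{8}>t'+\eps,\qquad
    t'+\frac{3\eta r}{8}\leq a+2b\leq t'+\frac{\eta r}{2}.
  \end{displaymath}
  Thus, $[a,a+2b]$ is a $2$-window contained in $[t-r,t+2r]$. These windows are
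  disjoint, and for small $\eps$ they lie in $(t_1,1)$. Their number is at least
  $c_\mu\eps^{-\theta}$, so Proposition~\ref{prop:windows} completes the proof.
\end{proof}

\begin{example}[Cantor gauges]
  For $\lambda\in(0,1/2)$, let $\mu$ be the natural measure on the Cantor set
  obtained from $[1/4,3/4]$ by repeatedly keeping the two outer parts of relative
  length $\lambda$. It is Ahlfors regular of dimension
  $\theta=\log2/\log(1/\lambda)$. Hence, for each fixed $d\geq2$,
  \begin{displaymath}
    \lim_{\eps\downarrow0}\frac{\log n_\mu(d,\eps)}{\log(1/\eps)}
    =2+\frac{\log2}{\log(1/\lambda)}.
  \end{displaymath}
  This limit runs through the whole interval $(2,3)$.
\end{example}

\subsection{Trimmed means}

Assume that $S_\mu=[a,b]$ with $0<a<b<1$, and that $\mu$ has a density bounded
away from zero on this interval. The uniform distribution corresponds to a
trimmed mean, which is a trimmed version of the average quantiles considered by
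\citet{fis:mol25}. In Theorem~\ref{thm:connected}, we then have
$\mu_*\geq c_\mu\eps$. On the other hand, Proposition~\ref{prop:lower} applies
with $k=0$, $I_0=[0,1]$, $V=\{0\}$ and $M=1$. Thus, for all $d\geq1$ and small
$\eps$,
\begin{displaymath}
  c_\mu\,\eps^{-2}\leq n_\mu(d,\eps)\leq C_\mu\,d\eps^{-2}\log\frac1\eps,
\end{displaymath}
with constants depending only on $\mu$.

As $\lambda\uparrow1/2$, the Cantor measures converge weakly to the uniform
distribution on $[1/4,3/4]$, and their exponents converge to three. The limiting
gauge is the interquartile mean, whose exponent is two. So a large set of levels
does not by itself make a gauge hard to estimate; in these examples, the cost
comes from the gaps between the levels.

\end{document}
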